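\documentclass[1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\sOB}{\widetilde{O}_B}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Deterministic decomposition of binary forms in softly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To decompose a binary form of degree $D$ is to express it as a shortest
sum of $D$-th powers of linear forms. The length $r$ of this sum is the
rank. Bender, Faug\`ere, Perret and Tsigaridas compute a symbolic
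decomposition in $O(\M(D)\log D)$ arithmetic operations, where $\M$ is the
cost of polynomial multiplication. They use random choices whenever the
decomposition is not unique. For integer coefficients of bitsize $\tau$,
they obtain an approximate decomposition of accuracy $2^{-\ell}$ in
$\sOB(D\ell+D^4+D^3\tau)$ bit operations.

We improve both results. First, we remove the random choices and keep the
bound $\min(r,D-r+1)$ on the algebraic degree. The cost remains
$O(\M(D)\log D)$ over every field of characteristic zero that is finitely
generated, formally real or algebraically closed. Over an arbitrary field
of characteristic zero it is $O(\M(D)\log D+D\log d)$, where $d$ is the
degree of the field of the coefficients over a purely transcendental
subfield. Second, we compute deterministically an approximate
decomposition of accuracy $2^{-\ell}$ in $\sOB(D\ell+D^2+D\tau)$ bit
operations. Its length never exceeds the border rank of the input.
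\end{abstract}

\end{frontmatter}

\section{Introduction}

A symmetric tensor of order $D$ can be read as a homogeneous polynomial of
degree $D$. The tensors of rank one then become powers of linear forms,
and tensor decomposition becomes Waring's problem. In two variables the
solution has been known since \citet{Syl51}, and the remaining questions
concern its cost. We study two of them: whether a fast algorithm needs
randomness, and how many bit operations it needs.

\paragraph{Binary form decomposition}
Let $\K$ be a field of characteristic zero, let $D\ge2$, and let
\begin{equation}\label{eq:f}
 f(x,y)=\sum_{i=0}^D\binom Di a_i\,x^iy^{D-i}\ne0,\qquad a_i\in\K .
\end{equation}
The \emph{rank} of $f$ is the least $r$ for which there is a
\emph{decomposition}
\begin{equation}\label{eq:dec}
 f(x,y)=\sum_{j=1}^r\lambda_j(\alpha_jx+\beta_jy)^D,
 \qquad \lambda_j,\alpha_j,\beta_j\in\overline\K .
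\end{equation}
The decomposition is \emph{unique} if $f$ determines its $r$ terms up to
order. Over $\CC$, the \emph{border rank} is the least $k$ such that $f$ is
a limit of forms of rank at most $k$.

\paragraph{Previous work}
Sylvester reduced the problem to finding a square-free polynomial $Q$ in
the kernel of a Hankel matrix. Algorithms based on this reduction appear
in \citet{Hel92}, \citet{CM96}, \citet{CS11} and, recently,
\citet{HMY25}.

The best complexity bounds that we know of are due to \citet{BFPT21}, who
extend \citet{BFPT16}. Their Theorem~43 gives a symbolic decomposition in
$O(\M(D)\log D)$ operations, and the irreducible factors of their
polynomial $Q$ have degree at most $\min(r,D-r+1)$. When the decomposition
is not unique they draw $Q$ at random. This case includes the generic
forms of every even degree. Their Theorem~45 gives an approximate
decomposition of an integer form in $\sOB(D\ell+D^4+D^3\tau)$ bit
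operations.

The random step must avoid the critical values of a rational function of
degree $O(D)$. Testing candidates one at a time takes quadratically many
operations. Finding all the critical values is a characteristic polynomial
computation. That problem is essentially equivalent to modular
composition, whose published algebraic bounds are not softly linear
\citep{NSSV26}. On the numerical side, Sylvester's algorithm is Prony's
method, whose accuracy is analyzed by \citet{BY13} and \citet{KDB23}.

\paragraph{Formulation of the problem}
We use the two output formats of \citet{BFPT21}. A \emph{symbolic
decomposition} consists of $Q=\prod_j(\beta_jx-\alpha_jy)\in\K[x,y]$ and a
rational function whose values at the roots of $Q$ are the $\lambda_j$
(Section~\ref{sec:symbolic}). An \emph{approximate decomposition of
accuracy $2^{-\ell}$} consists of at most $r$ triples of dyadic numbers
such that
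\begin{equation}\label{eq:approx}
 \Big\|f-\sum_j\tilde\lambda_j(\tilde\alpha_jx+\tilde\beta_jy)^D\Big\|_\infty
 \le2^{-\ell}.
\end{equation}

\paragraph{Main results}
We give a deterministic algorithm for the symbolic decomposition of every
binary form, with the same bound $\min(r,D-r+1)$ on the algebraic degree
(Theorem~\ref{thm:arith}). It uses only field operations and zero tests,
and it needs no information about $\K$. It takes $O(\M(D)\log D)$
operations over $\QQ$, over $\RR$ and over any other formally real field.
In general it takes $O(\M(D)\log D+D\log d)$ operations, where $d$ is the
degree of $\QQ(a_0,\dots,a_D)$ over a purely transcendental subfield. The
second term is absorbed by the first over any fixed number field or
finitely generated field, and whenever $d\le D^{O(1)}$. Two variants avoid
this term over algebraically closed fields, and over all subfields of
$\CC$ if moduli can be compared (Theorem~\ref{thm:variants}). We do not
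know how to avoid it over every field with field operations alone.

The idea is to keep the critical values implicit. From their description
we build one element of $\K$ that is larger than all of them for a real or
$2$-adic absolute value. The absolute value occurs only in the proof.

Our second result lowers the bit complexity of approximate decomposition
from $\sOB(D\ell+D^4+D^3\tau)$ to
\[
 \sOB(D\ell+D^2+D\tau)
\]
(Theorem~\ref{thm:bit}). Up to logarithmic factors, this is the worst-case
size of the coefficients in \eqref{eq:f}, written with $\ell$ fractional
bits. The algorithm is deterministic and makes no assumption on the
conditioning of $f$. It returns no more terms than the rank of any form
within distance $2^{-\ell-O(D\log D)}$ of $f$.

The exact polynomial $Q$ may have $\Omega(D^2\tau)$ bits
(Remark~\ref{rem:size}), so this algorithm does not compute it. It does
not determine the rank either. Its guarantee is \eqref{eq:approx}, the
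notion of accuracy in \citet[Section~4.3]{BFPT21}. When the decomposition
is unique we also bound the error of each term
(Proposition~\ref{prop:forward}). Otherwise the terms need not be close to
those of an exact decomposition.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} presents
the symbolic algorithm and Section~\ref{sec:num} the approximate one.
Section~\ref{sec:complexity} contains the main theorems.

\paragraph{Notation}
The symbols $O$ and $O_B$ refer to arithmetic and bit operations, and a
tilde hides polylogarithmic factors. Logarithms are in base two and are
rounded up when an integer is needed. Polynomials of degree $n$ can be
multiplied in $\M(n)$ operations; as usual, $\M(n)/n$ is non-decreasing and
$\M(O(n))=O(\M(n))$. For $q=(q_0,\dots,q_k)^\T$ we put
$P_q=\sum_iq_ix^iy^{k-i}$. For a polynomial $U$, we write $\|U\|$ for the
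sum and $\|U\|_\infty$ for the maximum of the moduli of its coefficients.
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and
$\|\cdot\|_F$ for the Frobenius norm. A \emph{dyadic} number is an element
of $\ZZ[\sqrt{-1},1/2]$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sylvester's theorem and kernel polynomials}

Let $\Lambda$ be the linear functional on forms of degree $D$ with
$\Lambda(x^iy^{D-i})=a_i$. Equation \eqref{eq:dec} says that
$\Lambda(U)=\sum_j\lambda_jU(\alpha_j,\beta_j)$ for every $U$. For
$1\le k\le D$, consider the Hankel matrix
\[
 H^k=(a_{i+j})_{0\le i\le D-k,\ 0\le j\le k}.
\]
The $i$-th entry of $H^kq$ is $\Lambda(x^iy^{D-k-i}P_q)$. We call $P_q$ a
\emph{kernel polynomial} if $H^kq=0$.

\begin{theorem}[\citealp{Syl51}]\label{thm:syl}
Let $P_q=\prod_{j=1}^k(\beta_jx-\alpha_jy)$ be square-free. Then $f$ is a
linear combination of the forms $(\alpha_jx+\beta_jy)^D$ if and only if
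$P_q$ is a kernel polynomial.
\end{theorem}

The next statement gathers Propositions 4 and 7, Lemmas 17 and 41, and
Corollary 26 of \citet{BFPT21}. Its first part goes back to \citet{HR84}.

\begin{proposition}\label{prop:kernel}
There are integers $0\le N_1\le N_2$ with $N_1+N_2=D$, and coprime forms
$P_v,P_w\in\K[x,y]$ of degrees $N_1+1$ and $N_2+1$, such that:
\begin{enumerate}
\item The kernel polynomials are the forms of degree at most $D$ in the
ideal $\langle P_v,P_w\rangle$.
\item If $N_1<N_2$ and $P_v$ is square-free, then $r=N_1+1$ and the
decomposition is unique. Otherwise $r=N_2+1$ and it is not unique.
\item $P_v$ and $P_w$ can be computed deterministically in
$O(\M(D)\log D)$ operations.
\end{enumerate}
\end{proposition}

\subsection{Symbolic decompositions}\label{sec:symbolic}

\begin{proposition}[{\citealp[Section~5]{KY89}}]\label{prop:KY}
Let $P=\prod_{j=1}^k(x-z_j)$ be square-free, and let $T$ be the quotient of
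$P\cdot\sum_{i<k}a_ix^{k-1-i}$ by $x^k$. The system
$\sum_j\lambda_jz_j^i=a_i$, $0\le i<k$, has the unique solution
$\lambda_j=T(z_j)/P'(z_j)$.
\end{proposition}

Let $Q$ be a square-free kernel polynomial of degree $r$, scaled so that
$P=Q(x,1)$ is monic. The two results above give the symbolic decomposition
\begin{equation}\label{eq:symbolic}
 f=\sum_{P(\alpha)=0}\frac{T(\alpha)}{P'(\alpha)}(\alpha x+y)^D
   +\lambda_\infty x^D .
\end{equation}
Here $\lambda_\infty=\Lambda(x^{D-r+1}Q/y)$ if $y$ divides $Q$, and
$\lambda_\infty=0$ otherwise. Passing from $Q$ to \eqref{eq:symbolic} takes
$O(\M(D))$ operations.

\subsection{Polynomial arithmetic}

In degree $O(D)$, gcds, modular inverses, Taylor shifts, multipoint
evaluation and interpolation take $O(\M(D)\log D)$ field operations
\citep{GG13}. We also need the following deterministic numerical
routines. The first is due to \citet{Pan02}; see also
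\citet[Theorem~2]{MSW15}. For the others see \citet[Theorems~3 and~9, and
the proof of the latter]{KS13}.

\begin{proposition}\label{prop:tools}
Each of the following tasks takes $\sOB(k(k+p))$ bit operations.
\begin{enumerate}
\item Given a monic $P\in\CC[x]$ of degree $k$ with roots in the unit
disc, find dyadic $z_1,\dots,z_k$ of bitsize $O(p+k\log k)$ with
$\|P-\prod_j(x-z_j)\|\le2^{-p}$.
\item Given $z_1,\dots,z_k$ in the unit disc, expand $\prod_j(x-z_j)$ with
error $2^{-p}$.
\item Evaluate a polynomial of degree at most $k$ and norm at most $2^p$ at
$O(k)$ points of the unit disc, with error $2^{-p}$.
\end{enumerate}
\end{proposition}

\subsection{Cauchy-like matrices}

Let
$J=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)\oplus
\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus
\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
For an integer $s\ge0$ and a matrix $G\in\RR^{n\times6}$ with rows
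$g_1,\dots,g_n$, put $x_i=2(s+i)$ and
\[
 C_s(G)=\Big(\frac{g_iJg_j^\T}{x_i+x_j}\Big)_{1\le i,j\le n}.
\]
This symmetric matrix is the only solution $C$ of $XC+CX=GJG^\T$, where
$X=\operatorname{diag}(x_i)$. The matrix $(1/(x_i+x_j))$ is Hankel. Hence
the product of a block of $C_s(G)$ with a vector reduces to $O(1)$
polynomial products. If the data are bounded by $2^p$ and
$p\ge\log(s+n)$, it can be computed with error $2^{-p}$ in $\sOB(np)$.

The next lemma combines the recursion of \citet{Mor80} and \citet{BA80},
in the compression-free form of \citet{Car99}, with the error analysis of
\citet{DDH07}. \citet{PV21} analyze block Hankel systems in a similar way.
We prove the version that we need.

\begin{lemma}\label{lem:cauchy}
Let $p\ge\log(2n)$, let $G\in\RR^{n\times6}$ have dyadic entries of
bitsize $O(p)$, and suppose that the eigenvalues of $C=C_0(G)$ lie in
$[2^{-p},2^p]$. The diagonal of $C^{-1}$, and any one of its columns, can
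be computed with error $2^{-p}$ in $\sOB(np)$.
\end{lemma}

\begin{proof}
Let $C=C_s(G)$ be positive definite and $Y=C^{-1}G$. Multiplying
$XC+CX=GJG^\T$ by $C^{-1}$ on both sides gives $C^{-1}=C_s(Y)$. So it
suffices to compute $Y$ with error $2^{-O(p)}$.

For $n=1$ this is a division. Otherwise split $C$, $G$, $X$ and $Y$ into
blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n-n_1$, and put
\[
 Z=C_{11}^{-1}G_1,\qquad G'=G_2-C_{21}Z,\qquad
 \Sigma=C_{22}-C_{21}C_{11}^{-1}C_{12}.
\]
The matrix $E=(-C_{21}C_{11}^{-1},\,I)$ satisfies $EC=(0,\Sigma)$ and
$EG=G'$. Multiplying $XC+CX=GJG^\T$ by $E$ and $E^\T$ therefore gives
$X_2\Sigma+\Sigma X_2=G'JG'^\T$. Thus
\begin{equation}\label{eq:rec}
 Z=C_s(G_1)^{-1}G_1,\qquad Y_2=C_{s+n_1}(G')^{-1}G',\qquad
 Y_1=Z-C_s(Z)\,C_{12}Y_2 .
\end{equation}
These are two problems of half the size and $O(1)$ structured products.

Say that a call has parameters $(\mu,\theta,p)$, with $\mu,\theta\ge1$, if
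the eigenvalues of its matrix lie in $[2^{-\mu},2^\mu]$, if
$\|G\|_F\le2^\theta$, and if $Y$ is required with error $2^{-p}$. Since
$C_{11}$ and $\Sigma^{-1}$ are principal submatrices of $C$ and $C^{-1}$,
the eigenvalues of $C_{11}$ and $\Sigma$ lie in the same interval. The
norms of $Z$, $G'$ and $Y$ are at most $2^{\theta+2\mu+1}$.

Perform the two recursive calls and the products with error $2^{-p'}$. The
computed matrix $\tilde G'$ has error $2^{O(\mu+\theta)-p'}$. So does
$C_{s+n_1}(\tilde G')$, because
\[
 \|C_s(G)-C_s(\tilde G)\|_F\le\|G-\tilde G\|_F\,(\|G\|_F+\|\tilde G\|_F).
\]
This matrix is symmetric, so its eigenvalues lie in
$[2^{-\mu-1},2^{\mu+1}]$ once $p'$ exceeds a fixed multiple of
$\mu+\theta$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ and
\eqref{eq:rec} then show that $Y_2$ and $Y_1$ have error
$2^{O(\mu+\theta)-p'}$.

It is therefore enough to give both recursive calls the parameters
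\[
 \big(\mu+1,\ \theta+2\mu+2,\ p+O(\mu+\theta)\big).
\]
Over $\log n$ levels all parameters remain $O(p\log^2(2n))$, and each
level costs $\sOB(np)$.
\end{proof}

\section{The Symbolic Algorithm}\label{sec:alg}

Algorithm~\ref{alg:exact} restricts the search for $Q$ to a pencil $Q_t$
of kernel polynomials. It describes the bad parameters $t$ as the values
of a polynomial $h$ at the roots of a polynomial $W$
(Section~\ref{sec:pencil}). It then builds a good parameter from the
coefficients of this description (Section~\ref{sec:large}). All the
computations take place in $\LL=\QQ(a_0,\dots,a_D)$. We put
\[
 m=3D+8,\qquad g=\lceil \M(D)\log(D)/D\rceil .
\]

\begin{algorithm}[ht]
\caption{\textsc{ExactDecomp}}\label{alg:exact}
\textbf{Input:} a binary form $f$ of degree $D$.\quad
\textbf{Output:} a symbolic decomposition of $f$.
\begin{enumerate}
\item Compute $P_v$ and $P_w$. If $N_1<N_2$ and $P_v$ is square-free, put
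$Q=P_v$ and go to step~\ref{st:out}.
\item\label{st:pencil} Compute the polynomials $A,B,W,h$ of
Section~\ref{sec:pencil}.
\item\label{st:list} Let $c_1,\dots,c_m$ be the list of their
coefficients, together with $2$ and $1/2$, padded with zeros. Let $N$ be
the least power of two with $N\ge m^2$. Compute all the $c_i^N$.
\item\label{st:try} Put $z=\sum_{i=1}^m2^{-i}c_i^N$. If $A(z)\ne0$ and
$t=B(z)/A(z)$ satisfies $\gcd(W,h-t)=1$, put $Q=Q_t$. Otherwise square
each $c_i^N$ another $g$ times, replace $N$ by $2^gN$, and repeat this
step.
\item\label{st:out} Return the decomposition \eqref{eq:symbolic} defined
by $Q$.
\end{enumerate}
\end{algorithm}

\subsection{Computing a pencil and its bad parameters}\label{sec:pencil}

Suppose that the decomposition is not unique. Then $r=N_2+1$. Also
$N_1\ge1$, because a linear form is square-free. Put $n=N_1+1$ and
$\delta=N_2-N_1$, so that $r=n+\delta$ and $D=2n-2+\delta$.

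We begin by prescribing roots, as in \citet[Lemma~25]{BFPT21}. Among
$0,1,\dots,r$, take the first $\delta+1$ integers $s_0,\dots,s_\delta$
with $P_v(s_i,1)\ne0$. Interpolate a form $P_\mu$ of degree $\delta$ such
that $F=P_\mu P_v+P_w$ vanishes at all the points $(s_i,1)$. The form $F$
is coprime to $P_v$ and is divisible by
$S=\prod_{i=1}^\delta(x-s_iy)$.

Next we send $(s_0,1)$ to infinity. For a form $U$, put
$U^*(u)=U(s_0u+1,u)$. The coefficient of $u^{\deg U}$ in $U^*$ is
$U(s_0,1)$. Choose $\theta_A,\theta_B\in\LL$ so that
\[
 A=\theta_A\,(F/S)^*\qquad\text{and}\qquad B=\theta_B\,P_v^*
\]
are monic. These polynomials are coprime, and $\deg A<\deg B=n$. The
polynomial $S^*$ is square-free of degree $\delta$, and $S^*(0)=1$. Our
pencil is
\[
 Q_t=\theta_B\,SP_v-t\,\theta_AF,\qquad\text{so that}\qquad
 Q_t^*=S^*\,(B-tA).
\]
Every $Q_t$ is a kernel polynomial of degree $r$, and every $Q_t^*$ has
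degree exactly $r$.

Finally, put
\[
 E=u\,S^*\,(AB'-A'B).
\]
As $B/A$ is not constant and the characteristic is zero, $E\ne0$. Its
degree is at most $1+\delta+2n-2=D+1$. Let $E_1=E/\gcd(E,E')$, and let $W$
be the monic multiple of $E_1/\gcd(E_1,A)$. The roots of $W$ are the roots
of $E$ at which $A$ does not vanish. So we can define
$h=BA^{-1}\bmod W$, of degree at most $D$. The polynomials $A,B,W,h$ have
at most $3D+6$ coefficients in total, as step~\ref{st:list} requires.

\begin{lemma}\label{lem:bad}
If $\gcd(W,h-t)=1$, then $Q_t$ is square-free and $y$ does not divide it.
\end{lemma}

\begin{proof}
Otherwise $Q_t^*$ has a multiple root or vanishes at $0$. Then some root
$\xi$ of $B-tA$ is also a root of $u$, of $S^*$ or of $B'-tA'$. Since
\[
 AB'-A'B=A(B'-tA')-A'(B-tA),
\]
we have $E(\xi)=0$ in all three cases. Moreover $A(\xi)\ne0$, because $A$
and $B$ are coprime. Hence $W(\xi)=0$ and $h(\xi)=B(\xi)/A(\xi)=t$, which
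contradicts the hypothesis.
\end{proof}

\subsection{Computing a good parameter}\label{sec:large}

Avoiding a hypersurface by means of a rapidly growing number is the idea
of the Witness Theorem \citep[Chapter~7]{BCSS98}. That theorem starts from
an input of largest height, which field operations cannot identify, and so
it leaves one candidate per input. We merge these $\Theta(D)$ candidates
into one, using the classical fact that the terms of a form
$\sum_i2^{-i}X_i^N$ cannot cancel $2$-adically when $N$ is large.

In the next lemma, an absolute value is a multiplicative map
$|\cdot|$ from $\overline\LL$ to the non-negative elements of an ordered
field, which vanishes only at $0$ and satisfies the triangle inequality.

\begin{lemma}\label{lem:large}
Let $|\cdot|$ be an absolute value such that $R=\max_i|c_i|\ge2$. If
$z\in\LL$ and $|z|\ge R^m$, then $z$ passes the test of
step~\ref{st:try}.
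\end{lemma}

\begin{proof}
We use Cauchy's bound: if the coefficients of a monic polynomial have
absolute value at most $\Theta$, its roots have absolute value at most
$1+\Theta$. The roots of $A$ and $W$ are thus bounded by $1+R\le R^2$. In
particular $A(z)\ne0$. For a root $\xi$ of $W$,
\[
 |h(\xi)|\le(D+1)\,R\cdot R^{2D}\le R^{3D+1}.
\]
The polynomial $B-h(\xi)A$ is monic, because $\deg A<\deg B$. Its roots
are therefore bounded by $1+R+R^{3D+2}\le R^{3D+3}<R^m$, and $z$ is not
one of them. So $B(z)/A(z)\ne h(\xi)$ for every root $\xi$ of $W$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $N$ be even. The element $z=\sum_{i=1}^m2^{-i}c_i^N$ passes the test of
step~\ref{st:try} in each of the following cases.
\begin{enumerate}
\item $\LL$ is formally real and $N\ge2m$.
\item $\LL$ is contained in an extension of degree $d$ of a purely
transcendental extension of $\QQ$, possibly $\QQ$ itself, and $N\ge dm$.
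\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, order $\LL$ and let $\mathcal R$ be its real closure.
Use the modulus on $\overline\LL=\mathcal R(\sqrt{-1})$. The list contains
$2$, so $R\ge2$. All the terms of $z$ are non-negative. Hence
$z\ge2^{-m}R^N\ge R^{N-m}\ge R^m$, and Lemma~\ref{lem:large} applies.

In the second case, let $\nu$ be the $2$-adic valuation of $\QQ$. Its
Gauss extension to the purely transcendental field still has value group
$\ZZ$. Extend it further to an algebraic closure. On the extension of
degree $d$, its value group is $\frac1e\ZZ$, where the ramification index
$e$ is at most $d$. Put $|x|=2^{-\nu(x)}$. The list contains $1/2$, so
$R\ge2$.

The non-zero terms of $z$ have valuations $N\nu(c_i)-i$. These are
pairwise distinct. Indeed, for $i\ne j$ we have $0<|i-j|<m$, whereas
$N(\nu(c_i)-\nu(c_j))$ is an integer multiple of $N/e\ge m$. So the
valuation of $z$ is the least valuation of a term, that is,
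\[
 |z|=\max_i2^i|c_i|^N\ge R^N\ge R^m .
\]
Lemma~\ref{lem:large} applies again.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:exact}}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg:exact} terminates on every input and returns a symbolic
decomposition. The irreducible factors of $Q$ over $\K$ have degree at
most $\min(r,D-r+1)$.
\end{proposition}

\begin{proof}
If the decomposition is unique, then $Q=P_v$ has degree
$r=N_1+1\le N_2=D-r+1$, and we are done. Suppose that it is not unique.
The field $\LL$ is finitely generated, so it has finite degree over a
purely transcendental subfield. By Lemma~\ref{lem:witness},
step~\ref{st:try} eventually succeeds. By Lemma~\ref{lem:bad}, $Q$ is a
square-free kernel polynomial of degree $r$, so \eqref{eq:symbolic} holds.

The form $Q$ has $\delta+1$ linear factors over $\K$: those of $S$, and
the one given by the root $z$ of $B-tA$. The remaining factor has degree
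$n-1=D-r+1$, and $1\le n-1<r$.
\end{proof}

\paragraph{Example}
For $f=6x^2y^2$ we may take $P_v=y^3$ and $P_w=x^3$. Then $\delta=0$,
$s_0=0$, $A=1$, $B=u^3$, $W=u$ and $h=0$. The only bad parameter is $t=0$.
The first candidate $z$ is a positive rational number, and
$Q=y^3-z^3x^3$ has irreducible factors of degrees $1$ and $2=D-r+1$ over
$\QQ$.\hfill$\Diamond$

\section{The Approximate Algorithm}\label{sec:num}

Algorithm~\ref{alg:exact} saves operations at the price of large numbers,
so we need another method for the bit model. In this section the $a_i$ are
integers of bitsize at most $\tau$. Given a precision $b\ge1$, we write
\[
 L=D\log D+\tau+b .
\]
Algorithm~\ref{alg:num} looks for a short vector $q$ that $H^k$ nearly
annihilates (Section~\ref{sec:near}). It perturbs $P_q$ to separate its
roots (Section~\ref{sec:sep}), and it takes these roots as the points of
the decomposition (Section~\ref{sec:terms}). The positive integers
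$\gamma_1$ and $\gamma_2$ are the absolute constants of
Propositions~\ref{prop:near} and~\ref{prop:terms}.

\begin{algorithm}[ht]
\caption{\textsc{ApproxDecomp}}\label{alg:num}
\textbf{Input:} $f$ with integer $a_i$, and $\ell\ge1$.\quad
\textbf{Output:} a decomposition of accuracy $2^{-\ell}$.
\begin{enumerate}
\item Put $b=\ell+\gamma_2D\log D$ and $b'=b+\gamma_1D\log D+1$.
\item Call $k\in\{1,\dots,D\}$ \emph{accepted} if the vector $q$ of
Proposition~\ref{prop:near}, computed with precision $b'$, satisfies
$\|H^kq\|_2\le2^{-b}\|q\|_2$. The value $0$ is not accepted. By bisection
on $\{0,\dots,D\}$, find an accepted $k$ such that $k-1$ is not accepted.
\item Return the $k$ terms that Proposition~\ref{prop:terms} builds from
the corresponding $q$.
\end{enumerate}
\end{algorithm}

\subsection{Computing an approximate kernel polynomial}\label{sec:near}

Let $\sigma_k$ be the minimum of $\|H^ku\|_2$ over the unit vectors $u$.
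As $H^k$ is real, it makes no difference whether $u$ is real or complex.

\begin{proposition}\label{prop:near}
Given $1\le k\le D$ and $b$, we can compute in $\sOB(DL)$ a real dyadic
vector $q\ne0$, with entries of bitsize $O(L)$, such that
\[
 \|H^kq\|_2\le2^{\gamma_1D\log D}\,(\sigma_k+2^{-b})\,\|q\|_2 .
\]
\end{proposition}

\begin{proof}
Put $n=k+1$ and $\Gamma=(H^k)^\T H^k+4^{-b}I$. This matrix is positive
definite, and $\lambda_{\min}(\Gamma)=\sigma_k^2+4^{-b}$. We first turn it
into a Cauchy-like matrix, following the principle of transforming
displacement structures of \citet{Pan90}.

Extend $\Gamma=(\Gamma_{s,t})_{0\le s,t\le k}$ by zeros, and put
$\Delta_{s,t}=\Gamma_{s,t}-\Gamma_{s-1,t-1}$ for $0\le s,t\le k+1$. For
$1\le s,t\le k$ the sums telescope:
\[
 \Delta_{s,t}=a_{D-k+s}\,a_{D-k+t}-a_{s-1}\,a_{t-1}.
\]
Also $\Delta_{0,k+1}=0$. Hence $\Delta=G_0JG_0^\T$, where the columns of
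$G_0$ are
\[
 (0,a_{D-k+1},\dots,a_D,0)^\T,\quad(0,a_0,\dots,a_{k-1},0)^\T,\quad
 e_0,\quad w,\quad e_{k+1},\quad w'.
\]
Here $e_i$ denotes a coordinate vector, and $w,w'$ are the first and last
columns of $\Delta$ with their diagonal entries halved. They come from the
first and last columns of $\Gamma$, which cost two polynomial products.

For $1\le i\le n$ define
\[
 V_{i,s}=(i-1)^s(i+1)^{k-s}\quad(0\le s\le k),\qquad
 V^+_{i,s}=(i-1)^s(i+1)^{k+1-s}\quad(0\le s\le k+1),
\]
and put $C=V\Gamma V^\T$. Then
\[
 \big(V^+\Delta\,(V^+)^\T\big)_{ij}
 =\big((i+1)(j+1)-(i-1)(j-1)\big)\,C_{ij}=2(i+j)\,C_{ij}.
\]
Thus $C=C_0(G)$ with $G=V^+G_0$.

Up to the row factors $(i+1)^k$, the matrix $V$ is the Vandermonde matrix
of the points $(i-1)/(i+1)\in[0,1)$. Their mutual distances are at least
$2/(n+1)^2$. By Lagrange's formula, $\|V^{-1}\|_2\le2^{O(D\log D)}$, and
the same bound clearly holds for $\|V\|_2$. So the eigenvalues of $C$ lie
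between $2^{-O(L)}$ and $2^{O(L)}$.

The product of $V^+$ or $V^\T$ with an integer vector of bitsize $O(L)$ is
again such a vector. We compute it exactly by multipoint evaluation, or by
its transpose, modulo $2^p(D+2)!+1$ for a large enough $p=O(L)$. All the
numbers $i+1$ are invertible for this modulus. This takes $\sO(D)$ ring
operations, so $G$ is obtained in $\sOB(DL)$.

We now apply Lemma~\ref{lem:cauchy}. From the approximate diagonal of
$C^{-1}$, select $j$ such that $\theta=(C^{-1})_{jj}$ is at least half the
largest diagonal entry. The trace of $C^{-1}$ is at least
$1/\lambda_{\min}(C)$, so $1/\theta\le2n\lambda_{\min}(C)$. The column
$u=C^{-1}e_j$ satisfies $u^\T Cu=\theta$ and $\|u\|_2\ge\theta$.
Therefore $u^\T Cu\le2n\lambda_{\min}(C)\|u\|_2^2$. By the bounds on the
eigenvalues, an approximation $\tilde u$ of $u$ with $O(L)$ bits is
non-zero and satisfies the same inequality with $4n$ in place of $2n$.

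Return $q=V^\T\tilde u$. Since
$\lambda_{\min}(C)\le\|V\|_2^2\,\lambda_{\min}(\Gamma)$, we get
\[
 \|H^kq\|_2^2\le q^\T\Gamma q=\tilde u^\T C\tilde u
 \le4n\,\|V\|_2^2\,\|V^{-1}\|_2^2\,(\sigma_k^2+4^{-b})\,\|q\|_2^2 .
 \qedhere
\]
\end{proof}

\subsection{Separating the roots}\label{sec:sep}

Proposition~\ref{prop:KY} divides by $P'(z_j)$. If we merely round the
roots to distinct numbers with $p$ bits, this divisor can be as small as
$2^{-\Omega(kp)}$, and we lose a factor $k$ in the precision. Instead, we
move the constant coefficient so that no critical value is close to zero.
The last step of the proof is a weak form of the mean value inequality of
\citet{Sma81}.

\begin{lemma}\label{lem:sep}
Let $P$ be monic of degree $k$, with roots of modulus at most $1/4$, and
let $\eta=2^{-p}\le8^{-k}$. In $\sOB(kp)$ we can compute dyadic numbers
$z_1,\dots,z_k$, of modulus less than $1/2$ and bitsize $O(p+k\log k)$,
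such that $\hat P=\prod_j(x-z_j)$ satisfies
\[
 \|\hat P-P\|\le k\eta\qquad\text{and}\qquad
 |\hat P'(z_j)|\ge2^{-k-2}\eta\quad\text{for all } j.
\]
\end{lemma}

\begin{proof}
For $k=1$ we round the root. Let $k\ge2$ and
$\theta=\eta/(2^{k+3}(k+1))$. All the computations below are instances of
Proposition~\ref{prop:tools}.

By the Gauss--Lucas theorem, the roots of $P'$ have modulus at most $1/4$.
Compute $R=k\prod_{i=1}^{k-1}(x-w_i)$ with $\|P'-R\|\le\theta$. On the
circle $|x|=1/2$ we have $|P'|\ge k4^{1-k}>\theta$, so $|w_i|<1/2$ by
Rouch\'e's theorem.

Approximate the $k-1$ values $P(w_i)$ with error $\eta/8$. Each
approximation is at distance less than $\eta/2$ from at most one of the
$k$ numbers $0,\eta,\dots,(k-1)\eta$, which we find by rounding. Let $t$
be one of these numbers that is not excluded in this way. Then
$|P(w_i)-t|\ge3\eta/8$ for all $i$.

On the circle $|x|=1/2$ we have $|P|\ge4^{-k}>k\eta$. So every monic
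polynomial of degree $k$ within distance $k\eta$ of $P$ has its roots
inside this circle. This applies to $P-t$. Compute
$\hat P=\prod_j(x-z_j)$ with $\|\hat P-(P-t)\|\le\theta$. Then
$\|\hat P-P\|\le k\eta$, so $|z_j|<1/2$. Moreover,
\[
 |\hat P(w_i)|\ge\eta/4,\qquad\|\hat P'-R\|\le(k+1)\theta .
\]

Let $z$ be a root of $\hat P$, and let $w$ be the nearest $w_i$. Every
$\zeta$ on the segment $[z,w]$ satisfies $|\zeta-w_i|\le2|z-w_i|$ for all
$i$. Hence $|R(\zeta)|\le2^{k-1}|R(z)|$. The segment has length less than
$1$, and integrating $\hat P'$ along it gives
\[
 \frac\eta4\le|\hat P(w)|
 \le2^{k-1}\big(|\hat P'(z)|+(k+1)\theta\big)+(k+1)\theta
 \le2^{k-1}|\hat P'(z)|+\frac\eta8 .\qedhere
\]
\end{proof}

\subsection{Computing the terms}\label{sec:terms}

\begin{proposition}\label{prop:terms}
Let $1\le k\le D$, and let $q\ne0$ be a dyadic vector with entries of
bitsize $O(L)$ such that $\|H^kq\|_2\le2^{-b}\|q\|_2$. In $\sOB(DL)$ we can
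compute $k$ dyadic triples, with
$|\tilde\alpha_j|,|\tilde\beta_j|\le1$, such that
\[
 \Big\|f-\sum_{j=1}^k\tilde\lambda_j(\tilde\alpha_jx+\tilde\beta_jy)^D
 \Big\|_\infty\le2^{\gamma_2D\log D-b}.
\]
\end{proposition}

\begin{proof}
\textbf{Choosing coordinates.}
Scale $q$ so that $1/2\le\|q\|_2\le1$, and write $q(x)=P_q(x,1)$. The
maximum $\mu$ of $|q|$ on the unit circle is at least $\|q\|_2\ge1/2$. By
Bernstein's inequality and the maximum principle, $|q'(x)|\le k\mu$ for
$|x|\le1$, and $|q'(x)|\le3k\mu$ for $|x|\le1+1/k$.

Take $O(k)$ dyadic points of bitsize $O(\log D)$ in the unit disc, such
that every point of the unit circle is within $1/(4k)$ of one of them. At
one of these points $|q|\ge3\mu/4$. Evaluate $q$ at all of them with error
$1/16\le\mu/8$, and let $c$ be the point with the largest computed
modulus. Then $|q(c)|\ge\mu/2\ge1/4$, and so $q$ has no root within
$1/(8k)$ of $c$.

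Let $\rho$ be the power of two in $(1/(64k),1/(32k)]$. For a form $U$, put
$U^\circ(x,y)=U(cx+\rho y,x)$. In degree at most $D$, this substitution
and its inverse multiply norms by at most $2^{O(D\log D)}$. The polynomial
\[
 P(x)=P_q^\circ(x,1)/q(c)=x^k\,q(c+\rho/x)/q(c)
\]
is monic of degree $k$. Its non-zero roots are the numbers
$\rho/(\alpha-c)$ with $q(\alpha)=0$, and they have modulus at most $1/4$.

Define $\Lambda^\circ$ by $\Lambda^\circ(U^\circ)=\Lambda(U)$, and put
\[
 a_i^\circ=\Lambda^\circ(x^iy^{D-i})
 =\rho^{i-D}\sum_{j=0}^{D-i}\binom{D-i}j(-c)^{D-i-j}a_j .
\]
These numbers have bitsize $O(L)$. One product of exponential generating
series gives them all in $\sOB(DL)$. Write $P=\sum_jP_jx^j$. For
$0\le i\le D-k$, let $U_i$ be the form with $U_i^\circ=x^iy^{D-k-i}$. Then
\begin{equation}\label{eq:res}
 \Big|\sum_{j=0}^kP_j\,a^\circ_{i+j}\Big|
 =\frac{|\Lambda(P_qU_i)|}{|q(c)|}
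 \le4\,\|H^kq\|_2\,\|U_i\|\le2^{O(D\log D)-b}.
\end{equation}

\textbf{Points and weights.}
Apply Lemma~\ref{lem:sep} to $P$, with $\eta=2^{-O(L)}$ chosen so that
$\eta\le8^{-k}$ and $k\eta\max_i|a_i^\circ|\le2^{-b}$. By \eqref{eq:res},
the residuals $\varepsilon_i=\sum_j\hat P_ja^\circ_{i+j}$ satisfy
$|\varepsilon_i|\le2^{O(D\log D)-b}$.

Let $\lambda_j=T(z_j)/\hat P'(z_j)$ be given by
Proposition~\ref{prop:KY} for $\hat P$ and the sequence $a^\circ$. We have
$\|T\|\le2^{O(L)}$ and $|\hat P'(z_j)|\ge2^{-O(L)}$. Hence
Proposition~\ref{prop:tools}, used with $O(L)$ bits, yields dyadic
$\tilde\lambda_j$ with $|\tilde\lambda_j-\lambda_j|\le2^{-b}$ in
$\sOB(DL)$. We return these weights, together with
$\tilde\alpha_j=cz_j+\rho$ and $\tilde\beta_j=z_j$.

\textbf{The error.}
Put $e_i=a_i^\circ-\sum_j\lambda_jz_j^i$ for $0\le i\le D$. Then
$e_0=\dots=e_{k-1}=0$ and $\sum_j\hat P_je_{i+j}=\varepsilon_i$. In terms
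of power series,
\[
 \sum_{i=0}^De_ix^i\equiv
 x^k\Big(\sum_{i=0}^{D-k}\varepsilon_ix^i\Big)\prod_{j=1}^k\frac1{1-z_jx}
 \pmod{x^{D+1}} .
\]
As $|z_j|<1/2$, the moduli of the coefficients of the last product add up
to at most $2^k$. So $|e_i|\le2^{O(D\log D)-b}$. Replacing $\lambda_j$ by
$\tilde\lambda_j$ changes $e_i$ by at most $k2^{-b}$. For every form $U$
of degree $D$ we conclude that
\[
 \Big|\Lambda(U)-\sum_j\tilde\lambda_jU(\tilde\alpha_j,\tilde\beta_j)\Big|
 =\Big|\Lambda^\circ(U^\circ)-\sum_j\tilde\lambda_jU^\circ(z_j,1)\Big|
 \le2^{O(D\log D)-b}\,\|U\| .
\]
For $U=\binom Di x^iy^{D-i}$, the left-hand side is the error in the
$i$-th coefficient of $f$, and $\|U\|\le2^D$.
\end{proof}

\section{Complexity}\label{sec:complexity}

\subsection{Arithmetic complexity}

\begin{theorem}\label{thm:arith}
Let $f$ be a binary form of degree $D$ and rank $r$ over a field $\K$ of
characteristic zero. Algorithm~\ref{alg:exact} computes deterministically
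a symbolic decomposition of $f$ in which the irreducible factors of $Q$
have degree at most $\min(r,D-r+1)$. The number of field operations and
zero tests is
\begin{enumerate}
\item $O(\M(D)\log D)$, if the coefficients of $f$ lie in a formally real
field;
\item $O(\M(D)\log D+D\log d)$, if they lie in an extension of degree $d$
of a purely transcendental extension of $\QQ$.
\end{enumerate}
The implied constants do not depend on $\K$. In particular, the cost is
$O(\M(D)\log D)$ over every fixed finitely generated field.
\end{theorem}

\begin{proof}
Correctness is Proposition~\ref{prop:correct}. The first step costs
$O(\M(D)\log D)$, by Proposition~\ref{prop:kernel} and one gcd.
Step~\ref{st:pencil} has the same cost, as it consists of $O(1)$
evaluations, interpolations, product trees, divisions, shifts and extended
gcds in degree $O(D)$. Step~\ref{st:list} costs $O(D\log D)$, and
step~\ref{st:out} costs $O(\M(D))$.

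One round of step~\ref{st:try} takes $O(D)$ operations for $z$ and $t$,
one gcd, and $mg$ squarings. This is $O(Dg)=O(\M(D)\log D)$. By
Lemma~\ref{lem:witness}, the first round succeeds in the formally real
case. In the other case a round succeeds as soon as $N\ge dm$. So there
are at most $2+(\log d)/g$ rounds, and together they cost
$O(Dg+D\log d)$.
\end{proof}

Over $\CC$ or $\overline\QQ$ the degree $d$ is not bounded. The following
variants do not depend on it. The second one uses a root of unity as a
constant, as the fast Fourier transform does. Its splitting technique
comes from root finding over finite fields \citep{Moe77}.

\begin{theorem}\label{thm:variants}
A symbolic decomposition with the degree bound of Theorem~\ref{thm:arith}
can be computed deterministically in $O(\M(D)\log D)$ operations in each
of the following cases.
\begin{enumerate}
\item $\K$ is any subfield of $\CC$, and comparing two moduli counts as an
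operation.
\item $\K$ is algebraically closed, and we are given a primitive $2^k$-th
root of unity $\omega$, where $D+1<2^k\le2D+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the choice of $t$ changes. In the first case, find the $c_i$ of
largest modulus and put $z=c_i^m$. By Lemma~\ref{lem:large}, this $z$
passes the test.

In the second case all irreducible factors are linear. By
Lemma~\ref{lem:bad}, it suffices to find $t$ with $\gcd(W,h-t)=1$. Compute
$h_j=h^{2^j}\bmod W$ for $0\le j\le k$. For $j=k,\dots,0$ we construct a
power $\zeta_j$ of $\omega^{2^j}$ such that
\[
 W_j=\gcd(W,h_j-\zeta_j)\qquad\text{has degree at most}\qquad
 2^{j-k}(D+1).
\]
Start with $\zeta_k=1$. Given $\zeta_{j+1}$, halving its exponent gives
its square roots $\pm\zeta$, and both are powers of $\omega^{2^j}$. As $W$
is square-free,
\[
 W_{j+1}=\gcd(W_{j+1},h_j-\zeta)\cdot\gcd(W_{j+1},h_j+\zeta).
\]
We take for $\zeta_j$ the sign that gives the factor of smaller degree,
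and this factor is $W_j$. At the end $\deg W_0<1$, so $t=\zeta_0$ is good.

Each of the $O(\log D)$ levels spends $O(\M(D))$ operations to compute
$h_j$ and to reduce it modulo $W_{j+1}$. The degrees in the gcds decrease
geometrically, so all the gcds together cost $O(\M(D)\log D)$.
\end{proof}

\subsection{Bit complexity}

For $\eta>0$, let $r_\eta(f)$ be the least rank of a complex form
$\tilde f$ of degree $D$ with $\|f-\tilde f\|_\infty\le\eta$. It is at most
the border rank of $f$, which is at most the rank.

\begin{theorem}\label{thm:bit}
There is an absolute constant $\gamma$ with the following property. Given
$\ell\ge1$ and a non-zero form $f\in\ZZ[x,y]$ of degree $D$, with
coefficients of bitsize at most $\tau$, we can compute deterministically
an approximate decomposition of accuracy $2^{-\ell}$ in
\[
 \sOB(D\ell+D^2+D\tau)
\]
bit operations. It has at most $r_\eta(f)$ terms, where
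$\eta=2^{-\ell-\gamma D\log D}$.
\end{theorem}

\begin{proof}
Suppose first that the $a_i$ are integers, and run
Algorithm~\ref{alg:num}. Choose $\gamma$ so that $(D+1)\eta\le2^{-b'}$. By
Proposition~\ref{prop:near}, every $k\ge1$ with $\sigma_k\le2^{-b'}$ is
accepted. This includes $k=D$, because $H^D$ has a single row. So the
bisection can keep a lower end that is not accepted and an upper end that
is accepted, and it stops after $O(\log D)$ tests. Each test is exact and
costs $\sOB(DL)$, with $L=O(D\log D+\tau+\ell)$. By
Proposition~\ref{prop:terms}, the last step has the same cost, and its
output has accuracy $2^{\gamma_2D\log D-b}=2^{-\ell}$.

It remains to count the terms. We have $r_\eta(f)\ge1$, because
$\|f\|_\infty\ge1$. Let $r_\eta(f)\le j\le D$, and let $\tilde f$ be a
form of rank at most $j$ within distance $\eta$ of $f$. By
Theorem~\ref{thm:syl}, the Hankel matrix $\tilde H^j$ of $\tilde f$ has a
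non-zero kernel. The entries of $H^j-\tilde H^j$ have modulus at most
$\eta$, so
\[
 \sigma_j\le\|H^j-\tilde H^j\|_F\le(D+1)\eta\le2^{-b'}.
\]
Hence every such $j$ is accepted. The algorithm returns $k$ terms, where
$k-1$ is not accepted. Therefore $k\le r_\eta(f)$.

If the $a_i$ are not integers, we apply the above to $D!\,f$ with accuracy
$2^{-\ell-1}$. We then divide the weights by $D!$ and round them to
$\ell+O(D)$ fractional bits. This adds $O(D\log D)$ to $\tau$ and a
constant to $\gamma$.
\end{proof}

\begin{remark}\label{rem:size}
No algorithm that writes the exact polynomial $Q$ in binary can reach this
bound. Let $D=2n-1$, $a_{n-1}=1$ and $a_n=-t$ with $t=2^\tau$, and let all
the other $a_i$ be zero. The system $H^nq=0$ reads $q_{j-1}=tq_j$ for
$1\le j\le n$. Hence $P_v=\sum_jt^{n-j}x^jy^{n-j}$. This form divides
$x^{n+1}-t^{n+1}y^{n+1}$, so it is square-free and $Q=P_v$. Its
coefficients have $\Omega(D^2\tau)$ bits in total.
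\end{remark}

We close by relating \eqref{eq:approx} to the error of the individual
terms when the decomposition is unique, so that $2r\le D+1$. Scale
\eqref{eq:dec} so that the points $p_j=(\alpha_j,\beta_j)$ are unit
vectors. Let $\kappa\ge2$ be an upper bound for all the numbers
\[
 |\lambda_j|,\qquad|\lambda_j|^{-1},\qquad
 \prod_{i\ne j}|\det(p_i,p_j)|^{-1}.
\]
The following estimate is of a standard kind; see \citet{BY13} and
\citet{KDB23} for finer ones.

\begin{proposition}\label{prop:forward}
There is an absolute constant $\gamma'$ with the following property.
Suppose that $2r\le D+1$, that $\tilde f$ is a sum of at most $r$ powers,
and that $\|f-\tilde f\|_\infty\le\varepsilon\le(2^D\kappa)^{-\gamma'}$.
Then, after reordering, the terms of $\tilde f$ approximate those of $f$
with relative error at most $(2^D\kappa)^{\gamma'}\varepsilon$.
\end{proposition}

\begin{proof}
Write $u\lesssim v$ for $u\le(2^D\kappa)^{O(1)}v$. Pad $\tilde f$ with
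zero terms, and write it with weights $\tilde\lambda_j$ and unit points
$\tilde p_j$, $1\le j\le r$. For every form $U$ of degree $D$,
\begin{equation}\label{eq:compare}
 \Big|\sum_j\lambda_jU(p_j)-\sum_j\tilde\lambda_jU(\tilde p_j)\Big|
 \le\varepsilon\|U\| .
\end{equation}
Put $Q=\prod_i\det(\cdot,p_i)$ and $Q_j=Q/\det(\cdot,p_j)$, and define
$\tilde Q$ and $\tilde Q_j$ likewise. Let
$m_j=\bar\alpha_jx+\bar\beta_jy$, so that $m_j(p_j)=1$. A product of at
most $D$ linear forms of Euclidean norm one has norm between $2^{-D/2}$
and $2^{D/2}$; the lower bound comes from the Mahler measure.

Taking $U=\tilde QQ_jm_j^{D+1-2r}$ in \eqref{eq:compare} gives
$|\tilde Q(p_j)|\lesssim\varepsilon$. The form
\[
 \tilde Q-\sum_j\frac{\tilde Q(p_j)}{Q_j(p_j)}\,Q_jm_j
\]
vanishes at every $p_j$, so it equals $cQ$ for a scalar $c$. Thus
$\|\tilde Q-cQ\|\lesssim\varepsilon$ and $|c|\gtrsim1$.

Let $p_j^\perp$ be a unit vector orthogonal to $p_j$. The polynomial
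$\phi(s)=\tilde Q(p_j+sp_j^\perp)$ satisfies
$|\phi(0)|\lesssim\varepsilon$ and $|\phi'(0)|\gtrsim1$. It has a root of
modulus at most $r|\phi(0)/\phi'(0)|\lesssim\varepsilon$. Since
$|\det(p_i,p_j)|\ge1/\kappa$ for $i\ne j$, distinct indices give distinct
roots of $\tilde Q$. After reordering the $\tilde p_j$ and multiplying
them by scalars of modulus one, we have
$\|\tilde p_j-p_j\|_2\lesssim\varepsilon$.

Finally take $U=\tilde Q_jm_j^{D+1-r}$. For $i\ne j$ we have
$U(\tilde p_i)=0$ and $|U(p_i)|\lesssim\varepsilon$. The values $U(p_j)$
and $U(\tilde p_j)$ have modulus $\gtrsim1$ and differ by
$\lesssim\varepsilon$. So \eqref{eq:compare} gives
$|\tilde\lambda_j-\lambda_j|\lesssim\varepsilon$. Every term of $f$ has
norm $\gtrsim1$, and the claim follows.
\end{proof}

Given $\kappa$, we can therefore run Algorithm~\ref{alg:num} with
$\ell+O(D+\log\kappa)$ in place of $\ell$. It returns the terms of the
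unique decomposition with relative error $2^{-\ell}$ in
$\sOB\big(D(\ell+D+\tau+\log\kappa)\big)$ bit operations.

\begin{thebibliography}{99}

\bibitem[Batenkov and Yomdin(2013)]{BY13}
Batenkov, D., Yomdin, Y., 2013. On the accuracy of solving confluent Prony
systems. SIAM J. Appl. Math. 73. arXiv:1106.1137.

\bibitem[Bender et~al.(2016)]{BFPT16}
Bender, M.~R., Faug\`ere, J.-C., Perret, L., Tsigaridas, E., 2016. A
superfast randomized algorithm to decompose binary forms. Proc. ISSAC,
79--86.

\bibitem[Bender et~al.(2021)]{BFPT21}
Bender, M.~R., Faug\`ere, J.-C., Perret, L., Tsigaridas, E., 2021. A nearly
optimal algorithm to decompose binary forms. J. Symbolic Comput. 105.
Statement numbers refer to arXiv:1810.12588.

\bibitem[Bitmead and Anderson(1980)]{BA80}
Bitmead, R.~R., Anderson, B.~D.~O., 1980. Asymptotically fast solution of
Toeplitz and related systems of linear equations. Linear Algebra Appl. 34.

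\bibitem[Blum et~al.(1998)]{BCSS98}
Blum, L., Cucker, F., Shub, M., Smale, S., 1998. Complexity and Real
Computation. Springer.

\bibitem[Cardinal(1999)]{Car99}
Cardinal, J.-P., 1999. On a property of Cauchy-like matrices. C. R. Acad.
Sci. Paris, S\'er. I 328.

\bibitem[Comas and Seiguer(2011)]{CS11}
Comas, G., Seiguer, M., 2011. On the rank of a binary form. Found. Comput.
Math. 11, 65--78.

\bibitem[Comon and Mourrain(1996)]{CM96}
Comon, P., Mourrain, B., 1996. Decomposition of quantics in sums of powers
of linear forms. Signal Processing 53, 93--107.

\bibitem[Demmel et~al.(2007)]{DDH07}
Demmel, J., Dumitriu, I., Holtz, O., 2007. Fast linear algebra is stable.
Numer. Math. 108. arXiv:math/0612264.

\bibitem[von zur Gathen and Gerhard(2013)]{GG13}
von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, 3rd ed.
Cambridge University Press.

\bibitem[Heinig and Rost(1984)]{HR84}
Heinig, G., Rost, K., 1984. Algebraic Methods for Toeplitz-like Matrices
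and Operators. Birkh\"auser.

\bibitem[Helmke(1992)]{Hel92}
Helmke, U., 1992. Waring's problem for binary forms. J. Pure Appl. Algebra
80, 29--45.

\bibitem[Huang et~al.(2025)]{HMY25}
Huang, H.-L., Miao, H., Ye, Y., 2025. The Waring problem of complex binary
forms. arXiv:2511.14316.

\bibitem[Kaltofen and Yagati(1989)]{KY89}
Kaltofen, E., Yagati, L., 1989. Improved sparse multivariate polynomial
interpolation algorithms. In: Symbolic and Algebraic Computation.
Springer, 467--474.

\bibitem[Katz et~al.(2023)]{KDB23}
Katz, R., Diab, N., Batenkov, D., 2023. On the accuracy of Prony's method
for recovery of exponential sums with closely spaced exponents.
arXiv:2302.05883.

\bibitem[Kobel and Sagraloff(2013)]{KS13}
Kobel, A., Sagraloff, M., 2013. Fast approximate polynomial multipoint
evaluation and applications. arXiv:1304.8069.

\bibitem[Mehlhorn et~al.(2015)]{MSW15}
Mehlhorn, K., Sagraloff, M., Wang, P., 2015. From approximate
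factorization to root isolation with application to cylindrical algebraic
decomposition. J. Symbolic Comput. 66. arXiv:1301.4870.

\bibitem[Moenck(1977)]{Moe77}
Moenck, R.~T., 1977. On the efficiency of algorithms for polynomial
factoring. Math. Comp. 31.

\bibitem[Morf(1980)]{Mor80}
Morf, M., 1980. Doubling algorithms for Toeplitz and related equations.
Proc. IEEE ICASSP.

\bibitem[Neiger et~al.(2026)]{NSSV26}
Neiger, V., Salvy, B., Schost, \'E., Villard, G., 2026. Faster modular
composition using two relation matrices. arXiv:2601.17422.

\bibitem[Pan(1990)]{Pan90}
Pan, V.~Y., 1990. On computations with dense structured matrices. Math.
Comp. 55.

\bibitem[Pan(2002)]{Pan02}
Pan, V.~Y., 2002. Univariate polynomials: nearly optimal algorithms for
numerical factorization and root-finding. J. Symbolic Comput. 33,
701--733.

\bibitem[Peng and Vempala(2021)]{PV21}
Peng, R., Vempala, S., 2021. Solving sparse linear systems faster than
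matrix multiplication. Proc. SODA. arXiv:2007.10254.

\bibitem[Smale(1981)]{Sma81}
Smale, S., 1981. The fundamental theorem of algebra and complexity theory.
Bull. Amer. Math. Soc. 4.

\bibitem[Sylvester(1851)]{Syl51}
Sylvester, J.~J., 1851. On a remarkable discovery in the theory of
canonical forms and of hyperdeterminants. Philos. Mag. 2, 391--410.

\end{thebibliography}
\end{document}
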